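\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\Ab{\mathbf A}\def\Bb{\mathbf B}\def\Db{\mathbf D}\def\Gb{\mathbf G}\def\Hb{\mathbf H}
\def\Ib{\mathbf I}\def\Kb{\mathbf K}\def\Mb{\mathbf M}\def\Qb{\mathbf Q}\def\Rb{\mathbf R}
\def\Ub{\mathbf U}\def\Vb{\mathbf V}\def\Wb{\mathbf W}\def\Xb{\mathbf X}\def\Zb{\mathbf Z}
\def\mb{\mathbf m}\def\ub{\mathbf u}\def\vb{\mathbf v}\def\wb{\mathbf w}\def\xb{\mathbf x}\def\zb{\mathbf z}
\def\bmeta{\boldsymbol\eta}\def\bmu{\boldsymbol\mu}\def\bzeta{\boldsymbol\zeta}
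\def\bPi{\boldsymbol\Pi}\def\bSigma{\boldsymbol\Sigma}\def\zero{\mathbf 0}
\def\EE{\mathbb E}\def\PP{\mathbb P}\def\RR{\mathbb R}
\def\cE{\mathcal E}\def\cF{\mathcal F}\def\cI{\mathcal I}\def\cL{\mathcal L}\def\cN{\mathcal N}
\def\la{\langle}\def\ra{\rangle}\def\eps{\varepsilon}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator{\KL}{KL}\DeclareMathOperator{\diag}{diag}
\def\tmix{t_{\mathrm{mix}}}\def\tburn{t_{\mathrm{burn}}}
\def\tdrift{t_{\mathrm{drift}}}\def\tcov{t_{\mathrm{cov}}}

\title{\huge The Burn-in Time of SGD: Total Variation Cutoff in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how long constant-stepsize stochastic gradient descent (SGD) must run in $d$-dimensional linear regression before no statistical test can tell its iterates from those of a stationary run. For features with independent sub-Gaussian coordinates and Gaussian label noise of variance $\sigma^2$, we prove non-asymptotic upper and lower bounds on the total variation mixing time. When the relaxation time and the signal-to-noise ratio are polynomial in $d$, the bounds agree to leading order for every covariance with $d^{1-o(1)}$ eigenvalues near its smallest eigenvalue $\lambda_d$. This includes isotropic, spiked and power-law spectra. SGD then exhibits \emph{cutoff}: the slower of the runs started at $\wb_0$ and at the optimum $\wb^*$ passes abruptly from distance nearly one to distance nearly zero at time
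\[
\max\left\{\tdrift,\ \frac{\frac12\log d+\log\bigl(1+\lambda_d\|\wb_0-\wb^*\|^2/\sigma^2\bigr)}{\log(1/\rho)}\right\}.
\]
Here $\tdrift$ is the time gradient descent takes to reach the noise scale, and $\rho$ is the mean-square contraction factor of SGD. The second term shows that the head-to-tail transfer of \citet{zhao2026} changes the mixing time itself. On a power-law spectrum with small noise, an initial error along the top eigenvector stays detectable for longer than the Ornstein--Uhlenbeck approximation predicts, by a factor of the order of the condition number. The main tool is an inequality showing that a sub-Gaussian vector remains hidden in Gaussian noise when the observer also holds correlated side information.
\end{abstract}

\section{Introduction}\label{sec:intro}
With a constant stepsize $\gamma$, the iterates of SGD form a Markov chain that settles into a stationary distribution around the optimum \citep{dieuleveut2020}. Most uses of this chain begin by discarding an initial segment, the \emph{burn-in}, so that the output does not depend on the starting point. Tail-averaging drops the first $s$ iterates and averages the rest \citep{jain2017,zou2021}. The use of SGD as an approximate sampler \citep{mandt2017} likewise presumes that the chain has reached equilibrium.

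\citet{zhao2026} recently showed that, in linear regression, the burn-in does not erase the initialization in the way the mean dynamics suggest. While an error along a large eigenvalue of the covariance $\Hb$ is being corrected, gradient noise scatters part of it into directions with small eigenvalues, where it persists. They used this head-to-tail transfer to obtain matching bounds on the expected excess risk of the tail average, under a spectral feedback condition. The excess risk is only one statistic, and it gives little weight to the directions where the transferred error is stored. This raises a basic question:
\begin{center}
\emph{How long must the burn-in be for the initialization to be forgotten by every statistic?}
\end{center}
The answer is the total variation mixing time of the chain. We determine it to leading order. Write $\lambda_d$ for the smallest eigenvalue of $\Hb$ and $S=\lambda_d\|\wb_0-\wb^*\|^2/\sigma^2$. The burn-in time is
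\begin{equation}\label{eq:intro}
t_\star=\max\left\{\tdrift,\ \frac{\log\bigl((1+S)\sqrt d\bigr)}{\log(1/\rho)}\right\},
\end{equation}
where $\tdrift$ is the first time at which $\|(\Ib-\gamma\Hb)^t(\wb_0-\wb^*)\|^2\le\gamma\sigma^2$, and $\rho$ solves the scalar equation \eqref{eq:rho}. We know of no earlier result that identifies the leading order of this mixing time as the dimension grows.

\paragraph{Why the Two Standard Approaches Miss the Answer.}
\begin{enumerate}
\item \emph{The additive-noise approximation is too optimistic.} Replacing SGD by an Ornstein--Uhlenbeck recursion makes the eigendirections independent and predicts the time $\max\{\tdrift,\log d/(4\gamma\lambda_d)\}$. This omits the transfer, which contributes the factor $1+S$ in \eqref{eq:intro}. It also omits repeated scattering, which can make $\log(1/\rho)$ much smaller than $2\gamma\lambda_d$.
\item \emph{Coupling is too pessimistic.} The usual rigorous argument drives two runs with the same samples and waits until their squared distance falls below the noise level $\gamma\sigma^2$. When the transfer dominates, the chain has already mixed while this squared distance is about $\sqrt d\,\gamma\sigma^2$, because the remaining error points in a direction the observer does not know. The difficulty is that this direction and the noise hiding it are generated by the same features.
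\end{enumerate}

\paragraph{Main Contributions.}
\begin{itemize}
\item \textbf{Matching Bounds on the Burn-in Time:} For every spectrum we bound the mixing time by $t_\star$ plus a lower-order term (Theorem~\ref{thm:upper}). We prove a lower bound whose deficit is governed by the number of eigenvalues near $\lambda_d$ (Theorem~\ref{thm:lower}). Both concern the actual discrete algorithm. When $\tr(\Hb)/\lambda_1\to\infty$, they cover every fixed value of $\gamma\tr(\Hb)$ in the mean-square stable range $(0,2)$.
\item \textbf{Cutoff and Separations:} For the standard spectra the two bounds coincide, so SGD has cutoff at $t_\star$ (Corollary~\ref{cor:cutoff}). For $\lambda_i=i^{-a}$ and small noise, SGD remembers a head initialization for order $d^a\log d$ steps, while its additive-noise approximation remembers it for $O(\log d)$ steps. For isotropic features, the mechanism that sets the burn-in time changes at an explicit stepsize (Proposition~\ref{prop:examples}).
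\item \textbf{Indistinguishability with Side Information:} We extend the second-moment method for Gaussian mixtures to an observer who also sees a correlated variable (Lemma~\ref{lem:hide}). The mutual information is charged only against the \emph{operator} norm of the signal's variance proxy. This recovers the factor $\sqrt d$ that coupling loses.
\end{itemize}

\paragraph{Notation.}
Vectors and matrices are set in boldface. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\la\cdot,\cdot\ra$ for the Frobenius norm and inner product, and $\|\ub\|_\Hb^2=\ub^\top\Hb\ub$. For a random variable, $\|X\|_{L^p}=(\EE|X|^p)^{1/p}$. The coordinate projection onto an index set $J$ is $\Ib_J$. Total variation distance $\TV$ takes values in $[0,1]$, and when applied to random variables it refers to their laws. We put $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. Positive constants $c,C$ may change between occurrences and depend only on the parameters $\sigma_z$ and $\kappa$ of Section~\ref{sec:assumptions}.

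\section{Related Work}\label{sec:related}
\paragraph{Risk Bounds and Burn-in for Least-Squares SGD.}
\citet{jain2017} analyzed tail-averaging through the stationary covariance of the chain, and \citet{zou2021} gave risk bounds in terms of the whole spectrum. Our starting point is \citet{zhao2026}, who identified the head-to-tail transfer and quantified its effect on the risk. \citet{topollai2026} describe the same leakage in a two-mode model of learning-rate warmup. The diagonal-plus-rank-one recursion behind $\rho$ is classical in adaptive filtering \citep{feuer1985}, and $\log(1/\rho)$ is the finite-dimensional counterpart of the convergence rate studied by \citet{paquette2021}. These works describe second moments of the iterates, which do not by themselves bound total variation from above.

\paragraph{SGD as a Markov Chain.}
\citet{dieuleveut2020} proved geometric convergence to stationarity in Wasserstein distance. \citet{yu2021} and \citet{merad2023} proved geometric ergodicity for much more general objectives than ours, using drift and minorization conditions that are not designed to give sharp dependence on the dimension. \citet{liwu2026} study Gaussian approximations of least-squares SGD in total variation. Closest in aim is \citet{jonasson2026}, who derives mixing-time asymptotics for a class of Ornstein--Uhlenbeck-type processes and applies that framework to SGD. We treat the rank-one multiplicative noise directly, at stepsizes for which it changes the answer.

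\paragraph{Cutoff.}
The cutoff phenomenon is surveyed by \citet{diaconis1996}. It is known for many products of independent processes \citep{barrera2006} and for non-negatively curved diffusions under the product condition \citep{salez2025}. SGD belongs to neither class: its coordinates interact, and its stationary law is not explicit in general. Our lower bound uses eigenfunctions as test statistics, in the manner of \citet{wilson2004}. Our upper bound builds on the truncated second-moment method of Gaussian signal detection \citep{ingster2003}.

\section{Problem Setup and Preliminaries}\label{sec:setup}
\subsection{Stochastic Gradient Descent and Its Burn-in Time}
Given i.i.d.\ samples $(\xb_t,y_t)\in\RR^d\times\RR$ and a deterministic starting point $\wb_0$, SGD computes
\[
\wb_t=\wb_{t-1}+\gamma\bigl(y_t-\la\wb_{t-1},\xb_t\ra\bigr)\xb_t .
\]
Let $P_t(\wb_0)$ be the law of $\wb_t$, and let $\pi$ be the stationary law constructed in Section~\ref{sec:decomp}. The distance $\TV(P_s(\wb_0),\pi)$ is non-increasing in $s$. By the Markov property it equals the distance between the whole retained trajectory $(\wb_t)_{t\ge s}$ and a stationary trajectory. Define
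\[
\tmix(\eps;\wb_0)=\min\{t:\TV(P_t(\wb_0),\pi)\le\eps\},\qquad
\tburn(\eps)=\max\{\tmix(\eps;\wb_0),\tmix(\eps;\wb^*)\}.
\]
The run from $\wb^*$ is needed in our lower bound only for a narrow range of initial errors, which we discuss after Theorem~\ref{thm:lower}.

\subsection{Model Assumptions}\label{sec:assumptions}
We work in the eigenbasis $\vb_1,\dots,\vb_d$ of $\Hb=\EE[\xb\xb^\top]$, so that $\Hb=\diag(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$. The feature model is that of \citet{bartlett2020} and includes Gaussian features.

\begin{assumption}[Data]\label{ass:data}
We have $\xb=\Hb^{1/2}\zb$, where the coordinates $z_i$ are independent, have mean zero and variance one, and satisfy $\EE e^{uz_i}\le e^{\sigma_z^2u^2/2}$ for all $u\in\RR$. The response is $y=\la\wb^*,\xb\ra+\xi$, where $\xi\sim\cN(0,\sigma^2)$ is independent of $\xb$ and $\sigma>0$.
\end{assumption}

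\begin{assumption}[Stepsize]\label{ass:step}
For some $\kappa\in(0,1)$, we have $\gamma\tr(\Hb)\le2-2\kappa$ and $0<\gamma\lambda_1\le c_0$. Here $c_0\le1/8$ is a sufficiently small constant depending only on $\sigma_z$ and $\kappa$.
\end{assumption}

The condition $\gamma\tr(\Hb)<2$ is necessary for mean-square contraction. Assumption~\ref{ass:step} holds in particular whenever $\gamma\le c/\tr(\Hb)$.

\subsection{Bias-Variance Decomposition and the Stationary Law}\label{sec:decomp}
Extend the samples to all $t\in\mathbb Z$, and let $\cF_t$ be generated by those up to time $t$. Put
\[
\Ab_t=\Ib-\gamma\xb_t\xb_t^\top,\qquad\Gb=\Ib-\gamma\Hb,\qquad\bPi_{s,t}=\Ab_t\cdots\Ab_{s+1},\qquad\tau^2=\gamma\sigma^2/2 .
\]
The error $\bmeta_t=\wb_t-\wb^*$ is the sum of a bias process and a variance process:
\[
\bmeta_t=\bmu_t+\bzeta_t,\qquad\bmu_t=\bPi_{0,t}\bmeta_0,\qquad\bzeta_t=\gamma\sum_{0<u\le t}\xi_u\bPi_{u,t}\xb_u .
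\]
Its mean is $\mb_t=\Gb^t\bmeta_0$. Second moments evolve under the map $\cL\Qb=\EE[\Ab_1\Qb\Ab_1]$, which preserves the semidefinite order.

By Lemma~\ref{lem:second}(1), the series $\bzeta_t^\pi=\gamma\sum_{u\le t}\xi_u\bPi_{u,t}\xb_u$ converges in $L^2$, and $\EE\|\bPi_{s,t}\|_F^2$ decays geometrically in $t-s$. Hence the law $\pi$ of $\wb^*+\bzeta^\pi_t$ is the unique stationary law. Conditionally on the features, $\bzeta_t$ and $\bzeta_t^\pi$ are centered Gaussian vectors with covariances $\bSigma_{0,t}$ and $\bSigma_t^\pi=\bSigma_{-\infty,t}$, where
\[
\bSigma_{s,t}=\gamma^2\sigma^2\sum_{s<u\le t}\bPi_{u,t}\xb_u\xb_u^\top\bPi_{u,t}^\top .
\]
We use the energy inequality $\Ib-\Ab_u^2\preceq2\gamma\xb_u\xb_u^\top$, familiar from adaptive filtering. Conjugating it by $\bPi_{u,t}$ and summing over $u$ gives
\begin{equation}\label{eq:floor}
\bSigma_{s,t}+\tau^2\bPi_{s,t}\bPi_{s,t}^\top\succeq\tau^2\Ib,\qquad\text{and hence}\qquad\bSigma^\pi_t\succeq\tau^2\Ib\quad\text{almost surely.}
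\end{equation}

\section{Main Results}\label{sec:main}
Let $\ell=\lceil1/(\gamma\lambda_d)\rceil$ be the relaxation time of the slowest direction. Note that $d\le2\ell$. Put $\theta_i=1-2\gamma\lambda_i+(\EE z_i^4-1)\gamma^2\lambda_i^2$, and let $\rho$ be the unique solution larger than $\max_i\theta_i$ of
\begin{equation}\label{eq:rho}
\sum_{i=1}^d\frac{\gamma^2\lambda_i^2}{\rho-\theta_i}=1 .
\end{equation}
Lemma~\ref{lem:second} shows that $(1-\gamma\lambda_d)^2\le\rho\le1-\kappa\gamma\lambda_d$, so $\log(1/\rho)$ is of order $1/\ell$. Define
\[
S=\frac{\lambda_d\|\wb_0-\wb^*\|^2}{\sigma^2},\qquad\Lambda=\log\ell+\log(1+S),\qquad d_\delta=\#\{i:\lambda_i\le(1+\delta)\lambda_d\},
\]
and
\[
\tdrift=\min\{t\ge0:\|\mb_t\|^2\le\gamma\sigma^2\},\qquad
\tcov=\frac{\log((1+S)\sqrt d)}{\log(1/\rho)},\qquad t_\star=\max\{\tdrift,\tcov\}.
\]
These definitions give
\begin{equation}\label{eq:scales}
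c\,\ell\log d\le t_\star\le C\ell\Lambda,\qquad S\tau^2\le\|\bmeta_0\|^2/\ell\le2S\tau^2 .
\end{equation}

\subsection{Upper and Lower Bounds on the Burn-in Time}
\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:step} hold. If $\eps\in(0,1/2)$ and $\Lambda\le c\,\eps\,\ell^{1/3}$, then
\[
\tburn(\eps)\le t_\star+C\ell\log(\Lambda/\eps).
\]
\end{theorem}

There is no condition on the shape of the spectrum, and $S$ may be exponentially large in a power of $\ell$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose Assumptions~\ref{ass:data} and~\ref{ass:step} hold. Let $\eps\in(0,1/2)$, $\delta\in[1/\Lambda,1]$ and $\Gamma=\Lambda e^{\delta\Lambda}/\eps$, and suppose $d_\delta\ge\Gamma^C$. Then the following hold for every integer $t$ with
\[
0\le t\le t_\star-C\ell\log(\Gamma d/d_\delta).
\]
\begin{enumerate}
\item At least one of $P_t(\wb_0)$ and $P_t(\wb^*)$ is at distance at least $1-\eps$ from $\pi$.
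\item If $S\notin[\Gamma^{-C},\Gamma^C]$, then $\TV(P_t(\wb_0),\pi)\ge1-\eps$.
\item If $S>\Gamma^C$, then also $\TV(P_t(\wb_0),P_t(\wb^*))\ge1-\eps$.
\end{enumerate}
\end{theorem}

\paragraph{Structure and Interpretation of the Bounds.}
At stationarity each coordinate has variance of order $\gamma\sigma^2$. A run that has not mixed reveals itself in one of three ways.
\begin{itemize}
\item \emph{Displaced mean.} A linear statistic detects $\mb_t$ until time $\tdrift$.
\item \emph{Missing variance.} Each slow coordinate still lacks about a fraction $\rho^t$ of its stationary variance. Pooling $d$ coordinates detects this until $\sqrt d\,\rho^t\approx1$.
\item \emph{Transferred variance.} The initial error adds about a fraction $S\rho^t$ to the variance of each slow coordinate, which is detectable until $\sqrt d\,S\rho^t\approx1$. This term depends on the initial error only through its Euclidean norm.
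\end{itemize}
Theorem~\ref{thm:upper} says that once these three signals have disappeared, no other statistic can detect anything. The last two have opposite signs and comparable sizes when $S$ is near $1$, which is why part~(2) of Theorem~\ref{thm:lower} excludes that range.

\subsection{The Cutoff Phenomenon}
\begin{corollary}[Cutoff]\label{cor:cutoff}
Consider a sequence of problems with $d\to\infty$ that satisfy Assumptions~\ref{ass:data} and~\ref{ass:step} with fixed $\sigma_z$ and $\kappa$. Suppose that $\Lambda=O(\log d)$ and that $d_\delta=d^{1-o(1)}$ for each fixed $\delta>0$. Then for every $\eps\in(0,1)$,
\[
\tburn(\eps)=(1+o(1))\,t_\star .
\]
If $\liminf|\log S|/\log d>0$, the same holds for $\tmix(\eps;\wb_0)$. If $d_{1/\Lambda}\ge d/(\log d)^{O(1)}$, then $\tburn(\eps)=t_\star+O(\ell\log\log d)$.
\end{corollary}

The condition on $d_\delta$ holds for $\lambda_i=i^{-a}$ with any $a\ge0$, and for a flat spectrum with $o(d)$ spikes above it. It also holds whenever the empirical spectral distribution converges and $\lambda_d$ tends to the left endpoint of the limiting support, provided this endpoint is positive.

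\subsection{Canonical Spectra and Comparison with the Additive-Noise Model}
The additive-noise model is $\widetilde\bmeta_t=\Gb\widetilde\bmeta_{t-1}+\gamma\sigma\Hb^{1/2}\Zb_t$ with independent $\Zb_t\sim\cN(\zero,\Ib)$. Its coordinates are independent Gaussians. By the product formula for Hellinger affinity, its distance to stationarity tends to $0$ or $1$ according as $\|\mb_t\|^2/(\gamma\sigma^2)+\sum_i(1-\gamma\lambda_i)^{4t}$ tends to $0$ or $\infty$. In the setting of Corollary~\ref{cor:cutoff}, its burn-in time is therefore asymptotic to $\max\{\tdrift,\log d/(4\gamma\lambda_d)\}$. Table~\ref{tab:compare} compares this prediction with the truth.

\begin{proposition}[Separation Examples]\label{prop:examples}
Under Assumption~\ref{ass:data}, fix $b\ge0$ and $\eps\in(0,1)$, and let $d\to\infty$.
\begin{enumerate}
\item \textup{(Power-Law Spectrum):} Let $\lambda_i=i^{-a}$ with $a>1$, $\wb_0-\wb^*=\vb_1$ and $\sigma^2=d^{-b}$. Fix $\gamma$ such that Assumption~\ref{ass:step} holds for all $d$ with the same $\kappa$. Then
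\[
\tburn(\eps)\sim\frac{d^a\log d}{4\gamma}\bigl(1+2(b-a)_+\bigr).
\]
If $b>a$, the first time at which $\TV(P_t(\wb_0),P_t(\wb^*))\le\eps$ has the same asymptotics.
\item \textup{(Isotropic Spectrum):} Let $\Hb=\Ib$, $S=d^b$ and $\gamma=\vartheta/d$ with fixed $\vartheta\in(0,2)$. Then
\[
\tburn(\eps)\sim\frac{d\log d}{2\vartheta}\max\Bigl\{1+b,\ \frac{1+2b}{2-\vartheta}\Bigr\}.
\]
The second term dominates exactly when $\vartheta>1/(1+b)$, and the leading constant is minimized at $\vartheta=1$.
\end{enumerate}
\end{proposition}

\begin{table}[t]
\centering
\caption{Leading-order times in the settings of Proposition~\ref{prop:examples}. The merging time is the first time at which the laws of the runs from $\wb_0$ and $\wb^*$ are within distance $\eps$.}\label{tab:compare}
\small\renewcommand{\arraystretch}{1.7}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Quantity}&\textbf{Additive-noise model}&\textbf{SGD (this paper)}\\
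\midrule
Power law, burn-in time&$\frac{d^a\log d}{4\gamma}$&$\frac{d^a\log d}{4\gamma}(1+2(b-a)_+)$\\
Power law, merging time ($b>a$)&$O(\log d)$&$\frac{d^a\log d}{4\gamma}(1+2(b-a))$\\
Isotropic, burn-in time&$\frac{d\log d}{2\vartheta}(1+b)$&$\frac{d\log d}{2\vartheta}\max\{1+b,\frac{1+2b}{2-\vartheta}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Overview of Proof Techniques}\label{sec:overview}
Conditionally on the features, replacing $\bzeta_t$ by $\bzeta_t^\pi$ is a comparison of two Gaussian laws, and it costs about $\sqrt d\,\rho^t$. The main task is then to show that $\bmu_t+\bzeta^\pi_t$ is close in law to $\bzeta_t^\pi$, although $\|\bmu_t\|$ may be far larger than $\tau$. By \eqref{eq:floor}, $\bzeta_t^\pi$ contains an isotropic Gaussian component independent of the features. The rest of it depends on the features, and so carries information about the direction of $\bmu_t$.

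\subsection{Hiding a Sub-Gaussian Vector from an Informed Observer}
\begin{lemma}[Indistinguishability with Side Information]\label{lem:hide}
Let $\Xb$ be a random vector in $\RR^d$, $\cE$ an event, and $\Vb\succeq\zero$ a deterministic matrix such that
\[
\EE\bigl[e^{\la\ub,\Xb\ra}\mathbf 1_\cE\bigr]\le e^{\ub^\top\Vb\ub/2}\qquad\text{for all }\ub\in\RR^d .
\]
Let $O$ be a random vector whose mutual information with $(\Xb,\mathbf 1_\cE)$ is $\cI<\infty$, and let $\Zb\sim\cN(\zero,\Ib)$ be independent of $(\Xb,\mathbf 1_\cE,O)$. Then, with a universal constant $C$,
\[
\TV\bigl((O,\Xb+\Zb),(O,\Zb)\bigr)\le C\,\PP(\cE^c)^{1/2}+C\bigl(\|\Vb\|_F+\|\Vb\|\,\cI\bigr)^{1/4}.
\]
\end{lemma}

\begin{proof}
Put $h=(\|\Vb\|_F+\|\Vb\|\cI)^{1/2}$. We may assume $0<h\le1/2$, as the other cases are trivial. Let $P$ be the law of $(\Xb,\mathbf 1_\cE)$, and let $f_o$ be the density with respect to $P$ of its conditional law given $O=o$. Let $\nu_o$ be the restriction of this conditional law to the set
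\[
\cE\cap\{\Xb^\top\Vb\Xb\le h\}\cap\{\log f_o\le h/\|\Vb\|\},
\]
and let $p_o\le1$ be its mass. Chernoff's bound gives $\EE[\la\ub,\Xb\ra^2\mathbf 1_\cE]\le4\ub^\top\Vb\ub$, so $\EE[\Xb^\top\Vb\Xb\,\mathbf 1_\cE]\le4\|\Vb\|_F^2\le4h^2$. Since $f\log f\ge-1$, we also have $\EE(\log f_O)_+\le\cI+1\le h^2/\|\Vb\|$. Markov's inequality yields
\begin{equation}\label{eq:mass}
\EE[1-p_O]\le\PP(\cE^c)+5h .
\end{equation}

Fix $o$ and write $\nu=\nu_o$. Define $F(\ub)=\int e^{\la\ub,\Xb\ra}d\nu$ and $M=\int F(\Xb)\,d\nu$. We claim that $M\le e^{5h}$. By restricting $\nu$ further to $\|\Xb\|\le R$ and using monotone convergence, we may assume $M<\infty$. Choose an even integer $q$ with $1/2\le q\|\Vb\|\le1$. H\"older's inequality, the bound on $f_o$, and the sub-Gaussian hypothesis give
\begin{align*}
M^q&\le e^{h/\|\Vb\|}\,\EE\bigl[F(\Xb)^q\mathbf 1_\cE\bigr]
\le e^{2qh}\int\exp\Bigl(\tfrac12\sum_{j,k\le q}\Xb_j^\top\Vb\Xb_k\Bigr)d\nu^{\otimes q}\\
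&\le e^{5qh/2}\int\exp\Bigl(\sum_{j<k}\Xb_j^\top\Vb\Xb_k\Bigr)d\nu^{\otimes q}.
\end{align*}
The pairs $j<k$ split into $q-1$ perfect matchings. Applying H\"older's inequality across matchings, as in Hoeffding's treatment of $U$-statistics \citep{hoeffding1963}, bounds the last integral by
\[
\Bigl(\iint e^{\Xb^\top\Bb\Xb'}d\nu\,d\nu\Bigr)^{q/2},\qquad\text{where }\zero\preceq\Bb=(q-1)\Vb\preceq\Ib .
\]
For each $j\ge0$ we have $\iint(\Xb^\top\Bb\Xb')^jd\nu\,d\nu=\|(\Bb^{1/2})^{\otimes j}\int\Xb^{\otimes j}d\nu\|^2$, and this does not decrease when $\Bb$ is replaced by $\Ib$. The double integral is therefore at most $M$. Thus $M^q\le e^{5qh/2}M^{q/2}$, which proves the claim.

The convolution of $\nu$ with $\cN(\zero,\Ib)$ has density $\int e^{\la\Xb,\cdot\ra-\|\Xb\|^2/2}d\nu$ with respect to $\cN(\zero,\Ib)$. This density has mean $p_o$ and second moment $M$. By the Cauchy--Schwarz inequality, the conditional law of $\Xb+\Zb$ given $O=o$ is within
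\[
\tfrac12(1-p_o)+\tfrac12\sqrt{M-1+2(1-p_o)}
\]
of $\cN(\zero,\Ib)$. Average over $o$, using $M\le e^{5h}$, \eqref{eq:mass} and Jensen's inequality.
\end{proof}

\subsection{Blockwise Replacement and Spectral Tests}
A single application of Lemma~\ref{lem:hide} to the whole run would lose too much, since $\cI$ can be polynomially large in $d$. We instead cut the run into blocks of length $\ell$ and remove one block's transfer at a time, in the manner of Lindeberg's replacement argument.

Up to logarithms, the block ending at time $s$ converts the mean error $\mb_{s-\ell}$ into a sub-Gaussian fluctuation with variance proxy $\|\mb_{s-\ell}\|^2\Ib/\ell$ (Lemma~\ref{lem:block}). The final noise holds at most about $d\rho^{2(t-s)}$ nats of information on that block. Early blocks thus transfer a lot but are hardly observed, while late blocks are observed but have little left to transfer. The cost of a block is governed by
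\begin{equation}\label{eq:beta}
\beta(s)=\frac{\|\mb_{s-\ell}\|^2}{\ell\tau^2}\Bigl(\sqrt d\,\rho^{t-s}+d\,\rho^{2(t-s)}\Bigr),\qquad\ell\le s\le t .
\end{equation}
This is a non-negative combination of exponentials in $s$, hence convex, so only its endpoints matter. The first block produces $\tcov$ and the last block produces $\tdrift$.

For the lower bound we use one linear and one quadratic statistic. The main step is to show that the transfer occurs with high probability, and not merely in expectation (Lemma~\ref{lem:transfer}). The energy inequality forces the accumulated squared residuals of the bias process to be at least of order $\|\bmeta_0\|^2/\gamma$, and each residual is deposited in all slow directions at once.

\section{Conclusion}
We have identified the total variation burn-in time of constant-stepsize SGD in linear regression and shown that the chain has cutoff there. The time depends on the mean dynamics, the mean-square rate, the dimension and the Euclidean size of the initial error. The last dependence comes from the head-to-tail transfer and has no counterpart in the additive-noise model. Our proofs use Gaussian label noise and independent feature coordinates. The bounds need not match when only a few eigenvalues lie near $\lambda_d$, and we have not determined the shape of the transition inside the cutoff window.

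\appendix
\section{Moment Estimates and Transfer Bounds}
\paragraph{Additional Notation.}
Put $\Kb_j=\cL^j\Ib$, $\Rb_j=\gamma\cL^j\Hb$ and $J_0=\{i:\lambda_i\le4\lambda_d/\kappa\}$. For the bias process, put $r_s=\la\xb_s,\bmu_{s-1}\ra$ and $\phi_s=\gamma\|\bmu_s\|_\Hb^2$. Independence of the coordinates shows that $\cL$ maps diagonal matrices to diagonal matrices, with
\begin{equation}\label{eq:diag}
(\cL\Qb)_{ii}=\theta_iQ_{ii}+\gamma^2\lambda_i\tr(\Hb\Qb).
\end{equation}
For small $c_0$ we have $1-2\gamma\lambda_i\le\theta_i\le1-(2-\kappa/2)\gamma\lambda_i$.

\subsection{Second Moments}
\begin{lemma}[The Mean-Square Operator]\label{lem:second}
Under Assumptions~\ref{ass:data} and~\ref{ass:step}, the following hold.
\begin{enumerate}
\item $(1-\gamma\lambda_d)^2\le\rho\le1-\kappa\gamma\lambda_d$ and $\cL\Ib\preceq\Ib-\kappa\gamma\Hb$. Moreover $\sum_{j\ge0}\Rb_j\preceq\Ib/\kappa$, and $\gamma\sum_{j\ge0}\tr(\Hb(\cL^j\Qb)^2)\le\|\Qb\|_F^2/\kappa$ for every symmetric $\Qb$.
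\item $(\Rb_j)_{ii}\le C\min\{\gamma\lambda_i,1/(j+1)\}$ and $\|\Kb_j\|\le C(1+j/\ell)\rho^j$.
\item If $C/\ell\le\delta\le1$ and $\rho>1-(2-\delta)\gamma\lambda_d$, then $|J_0|\ge c\delta\ell$, and there is a diagonal $\Qb$ with $\cL\Qb=\rho\Qb$ and $(\delta/4)\Ib\preceq\Qb\preceq\Ib$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The map $\cL$ is self-adjoint on symmetric matrices, and
\[
\la\Qb,\Qb-\cL\Qb\ra=2\gamma\tr(\Hb\Qb^2)-\gamma^2\EE(\xb^\top\Qb\xb)^2 .
\]
Lemma~\ref{lem:subg}(2) and $\tr(\Hb\Qb)^2\le\tr(\Hb)\tr(\Hb\Qb^2)$ give $\EE(\xb^\top\Qb\xb)^2\le(\tr(\Hb)+C\lambda_1)\tr(\Hb\Qb^2)$. Hence
\begin{equation}\label{eq:dirichlet}
\kappa\gamma\tr(\Hb\Qb^2)\le\la\Qb,\Qb-\cL\Qb\ra\le\|\Qb\|_F^2,
\end{equation}
so the spectrum of $\cL$ lies in $[0,1-\kappa\gamma\lambda_d]$. On diagonal matrices, \eqref{eq:diag} is a symmetric rank-one perturbation of $\diag(\theta_i)$. Its top eigenvalue is $\rho$, which is at least its last diagonal entry $\theta_d+\gamma^2\lambda_d^2\ge(1-\gamma\lambda_d)^2$.

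Equation \eqref{eq:diag} also gives $\kappa\gamma\Hb\preceq\Ib-\cL\Ib\preceq2\gamma\Hb$. Applying $\cL^j$ and summing bounds $\sum_j\Rb_j$. For the last claim, apply \eqref{eq:dirichlet} to $\cL^j\Qb$, and use the spectral theorem with $\sum_j(1-u)u^{2j}\le1$ for $u\in[0,1)$.

(2) The sequence $b_j=\gamma\tr(\Hb\Rb_j)=\gamma^2\la\Hb,\cL^j\Hb\ra$ is non-increasing and has sum at most $2/\kappa$. The sequence $a_j=\gamma\lambda_i\theta_i^j$ is non-increasing and has sum at most $1$. Both are therefore at most $C/(j+1)$. By \eqref{eq:diag}, $(\Rb_j)_{ii}=a_j+\sum_{k<j}a_kb_{j-1-k}$. This is at most $C\gamma\lambda_i$, and splitting the sum at $j/2$ shows it is at most $C/(j+1)$.

Next, $h_j=\gamma\tr(\Hb\Kb_j)\le\kappa^{-1}\la\Ib-\cL\Ib,\cL^j\Ib\ra\le\kappa^{-1}\rho^j\tr(\Ib-\cL\Ib)\le C\rho^j$. Thus
\[
(\Kb_j)_{ii}=\theta_i^j+\gamma\lambda_i\sum_{k<j}\theta_i^kh_{j-1-k}\le\rho^j\Bigl(1+C\gamma\lambda_i\sum_{k<j}(\theta_i/\rho)^k\Bigr).
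\]
For $i\in J_0$ the bracket is at most $1+Cj/\ell$. For $i\notin J_0$ it is at most $C$, because
\begin{equation}\label{eq:gap}
\rho-\theta_i\ge(2-\kappa/2)\gamma\lambda_i-2\gamma\lambda_d\ge(2-\kappa)\gamma\lambda_i .
\end{equation}

(3) Put $p_i=\gamma\lambda_i/(\rho-\theta_i)\ge1/2$. By \eqref{eq:rho}, $\sum_i\gamma\lambda_ip_i=1$, and so $\diag(p_i)$ is an eigenvector of $\cL$ with eigenvalue $\rho$. For $i\in J_0$ we have $\rho-\theta_i\ge(\delta-C/\ell)\gamma\lambda_i\ge\delta\gamma\lambda_i/2$. Together with \eqref{eq:gap}, this gives $p_i\le2/\delta$ for all $i$. Take $\Qb=(\delta/2)\diag(p_i)$. Finally,
\[
1=\sum_i\gamma\lambda_ip_i\le\frac{2-2\kappa}{2-\kappa}+\frac{C|J_0|}{\delta\ell},
\]
which gives $|J_0|\ge c\delta\ell$.
\end{proof}

We use the consequences $\rho^\ell\ge c$ and $\Gb^2\preceq\rho\Ib$ without further comment.

\subsection{Fourth Moments}
We start from a variance formula that also holds when $\sigma=0$ or $\bmeta_0=\zero$. Let $\Qb\succeq\zero$, $\Qb_j=\cL^j\Qb$ and $\psi_s=\gamma(\|\bmeta_s\|_\Hb^2+\sigma^2)$. Up to a deterministic term, $\EE[\bmeta_t^\top\Qb\bmeta_t\mid\cF_s]$ equals $\bmeta_s^\top\Qb_{t-s}\bmeta_s$. One SGD step with residual $r=\la\xb,\bmeta\ra-\xi$ changes $\bmeta^\top\Qb_j\bmeta$ by $-2\gamma r\,\xb^\top\Qb_j\bmeta+\gamma^2r^2\,\xb^\top\Qb_j\xb$. Orthogonality of martingale increments, Lemma~\ref{lem:subg}(1) and $\gamma\tr(\Hb\Qb_j)^2\le2\tr(\Hb\Qb_j^2)$ therefore give
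\begin{equation}\label{eq:var}
\Var(\bmeta_t^\top\Qb\bmeta_t)\le C\gamma\sum_{s<t}\EE\Bigl[\psi_s\|\Qb_{t-1-s}\bmeta_s\|_\Hb^2+\psi_s^2\tr(\Hb\Qb_{t-1-s}^2)\Bigr].
\end{equation}
If $\Qb$ is diagonal, then each $\Qb_j$ commutes with $\Hb$, and
\begin{equation}\label{eq:vardiag}
\Var(\bmeta_t^\top\Qb\bmeta_t)\le C\sum_{s<t}\|\Qb_{t-1-s}\|^2\,\EE\psi_s^2 .
\end{equation}
Taking $\Qb=\gamma\Hb$ and using Lemma~\ref{lem:second}(2), we obtain
\begin{equation}\label{eq:renewal}
\EE\psi_t^2\le(\EE\psi_t)^2+\sum_{s<t}\alpha_{t-s}\EE\psi_s^2,\qquad\alpha_j=C\min\{\gamma\lambda_1,1/j\}^2 .
\end{equation}
Since $\sum_{j\ge1}\alpha_j\le C\gamma\lambda_1$, we can and do choose $c_0$ so that $\sum_j\alpha_j\le1/8$.

\begin{lemma}[The Variance Process]\label{lem:noise}
Let $(\bzeta,\bSigma)$ be either $(\bzeta_t,\bSigma_{0,t})$ or $(\bzeta_t^\pi,\bSigma_t^\pi)$. For all deterministic $\Qb\succeq\zero$ and $\Bb$,
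\[
\EE\bSigma\preceq C\tau^2\Ib,\qquad\Var(\bzeta^\top\Qb\bzeta)\le C\tau^4\|\Qb\|_F^2,\qquad\EE\|\Bb\bSigma\Bb^\top\|_F^2\le C\tau^4\|\Bb^\top\Bb\|_F^2 .
\]
\end{lemma}

\begin{proof}
The first bound follows from $\EE\bSigma\preceq2\tau^2\sum_j\Rb_j$. Take $\bmeta_0=\zero$. Then $\EE\psi_s\le C\tau^2$, and \eqref{eq:renewal} gives $\EE\psi_s^2\le C\tau^4$ for all $s$. Let $Y=\max_{s\le t}\sup_{\|\ub\|=1}\|\la\ub,\bzeta_s\ra^2\|_{L^2}$, which is finite. By Minkowski's inequality, the $L^2$ norm of $\|\Qb_j\bzeta_s\|_\Hb^2$ is at most $Y\tr(\Hb\Qb_j^2)$. Hence \eqref{eq:var} and Lemma~\ref{lem:second}(1) give
\[
\Var(\bzeta_s^\top\Qb\bzeta_s)\le C(\tau^2Y+\tau^4)\|\Qb\|_F^2\qquad(s\le t).
\]
Choosing $\Qb=\ub\ub^\top$ yields $Y^2\le C\tau^2Y+C\tau^4$, so $Y\le C\tau^2$. This proves the second bound for $\bzeta_t$. It passes to the stationary limit because variance is lower semicontinuous under convergence in law. For the third bound, the conditional variance of $\|\Bb\bzeta\|^2$ given the features is $2\|\Bb\bSigma\Bb^\top\|_F^2$, and its mean is at most $\Var(\|\Bb\bzeta\|^2)$.
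\end{proof}

For a fixed final time $t$, write $\bmu_t-\mb_t=\sum_{s=1}^t\Db_s$ with the martingale differences
\[
\Db_s=-\gamma\Gb^{t-s}(r_s\xb_s-\Hb\bmu_{s-1}),
\]
as in the trajectory expansion of \citet{zhao2026}. We have $\gamma\Hb\Gb^{2j}\preceq\Ib/(j+1)$, and hence $\gamma\Hb\Gb^{2j}\preceq C\rho^j\Ib/((j+1)\wedge\ell)$. Lemma~\ref{lem:subg}(1) then gives
\begin{equation}\label{eq:omega}
\EE[\Db_s\Db_s^\top\mid\cF_{s-1}]\preceq\omega_s\Ib,\qquad\omega_s=\frac{C\phi_{s-1}\rho^{t-s}}{(t-s+1)\wedge\ell}.
\end{equation}

\begin{lemma}[The Bias Process]\label{lem:bias}
For all $t\ge0$, $\|\phi_t\|_{L^2}\le C\min\{\phi_0,\|\bmeta_0\|^2/(t+1)\}$. If $1\le n\le c\,\ell^{1/3}$ and $t\le n\ell$, then
\begin{enumerate}
\item $\|\phi_t\|_{L^2}\le Cn\rho^t\|\bmeta_0\|^2/((t+1)\wedge\ell)$;
\item $\bar\omega_t:=\EE\sum_{s=1}^t\omega_s\le Cn(n+\log\ell)\rho^t\|\bmeta_0\|^2/\ell$, provided $t\ge\ell$;
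\item $\EE\|\bPi_{0,t}^\top\bPi_{0,t}\|_F^2\le Cn^5d\rho^{2t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Normalize $\|\bmeta_0\|=1$ and take $\sigma=0$ in \eqref{eq:vardiag} and \eqref{eq:renewal}, so that $\psi_s=\phi_s$. By Lemma~\ref{lem:second}(2), $\EE\phi_t=\bmeta_0^\top\Rb_t\bmeta_0\le C\min\{\phi_0,1/(t+1)\}$. Taking maxima and sums in \eqref{eq:renewal} gives $\EE\phi_t^2\le C\phi_0^2$ and $\sum_t\EE\phi_t^2\le C$. Now multiply \eqref{eq:renewal} by $(t+1)^2$. The terms with $s+1<(t+1)/2$ contribute at most $C\sum_s\EE\phi_s^2\le C$. The others contribute at most $\frac12\max_{s<t}(s+1)^2\EE\phi_s^2$. Induction proves the first assertion.

(1) Let $Z$ be the maximum over $s\le n\ell$ of $\rho^{-s}(\EE\|\bmu_s\|^4)^{1/2}$. For $\ell\le s\le n\ell$, the first assertion applied conditionally on $\cF_{s-\ell}$ gives $\|\phi_s\|_{L^2}\le CZ\rho^s/\ell$. Using \eqref{eq:vardiag} with $\Qb=\Ib$ and $\|\Kb_j\|\le Cn\rho^j$, we get
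\[
Z^2\le Cn^2+Cn^2\sum_{s<n\ell}\rho^{-2s}\EE\phi_s^2\le Cn^2+Cn^3Z^2/\ell .
\]
Since $n\le c\ell^{1/3}$, this forces $Z\le Cn$, which proves (1).

(2) Insert (1) into \eqref{eq:omega}. At least one of $s$ and $t-s+1$ is at least $\ell/2$, so
\[
\sum_{s=1}^t\frac1{(s\wedge\ell)((t-s+1)\wedge\ell)}\le\frac4\ell\sum_{s=1}^t\frac1{s\wedge\ell}\le\frac{C(n+\log\ell)}\ell .
\]

(3) The matrices $\bPi_{0,s}^\top\Kb_{t-s}\bPi_{0,s}$, $0\le s\le t$, form a martingale from $\Kb_t$ to $\bPi_{0,t}^\top\bPi_{0,t}$, and $\|\Kb_t\|_F\le\sqrt d\,\rho^t$. For $\bPi=\bPi_{0,s}$, $\Kb=\Kb_{t-s-1}$, $\Ab=\Ab_{s+1}$ and $\xb=\xb_{s+1}$,
\[
\|\bPi^\top(\Ab\Kb\Ab-\Kb)\bPi\|_F\le2\gamma\|\bPi^\top\xb\|\,\|\bPi^\top\Kb\xb\|+\gamma^2(\xb^\top\Kb\xb)\|\bPi^\top\xb\|^2 .
\]
Since $\Kb$ commutes with $\Hb$, the conditional second moment of the right side is at most $C\|\Kb\|^2\Psi_s^2$, where $\Psi_s=\gamma\|\Hb^{1/2}\bPi_{0,s}\|_F^2$. The variable $\Psi_s$ is the sum of $\phi_s$ over the initial errors $\vb_1,\dots,\vb_d$. Hence $\|\Psi_s\|_{L^2}\le C\min\{1,d/(s+1)\}$ for all $s$, and $\|\Psi_s\|_{L^2}\le Cn\rho^sd/\ell$ for $\ell\le s\le t$. Summing the increments gives
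\[
\EE\|\bPi_{0,t}^\top\bPi_{0,t}\|_F^2\le d\rho^{2t}+Cn^2\rho^{2t}\bigl(d+n^3d^2/\ell\bigr)\le Cn^5d\rho^{2t}.\qedhere
\]
\end{proof}

\subsection{Upper and Lower Bounds on the Transfer}
\begin{lemma}[The Transfer in One Block Is Sub-Gaussian]\label{lem:block}
For every $\alpha\in(0,1]$ there is an event $\cE$, determined by $\xb_1,\dots,\xb_\ell$, such that $\PP(\cE^c)\le\alpha$ and
\[
\EE\bigl[e^{\la\ub,\bmu_\ell-\mb_\ell\ra}\mathbf 1_\cE\bigr]\le\exp\Bigl(\frac{C\|\bmeta_0\|^2\log\ell}{\alpha\ell}\|\ub\|^2\Bigr)\qquad\text{for all }\ub\in\RR^d .
\]
\end{lemma}

\begin{proof}
Put $Y=\sum_{s=1}^\ell(\gamma r_s^2+\phi_{s-1})/(\ell-s+1)$. Apply Lemma~\ref{lem:subg}(3) at each step $s$ with the vector $-\gamma\Gb^{\ell-s}\ub$, and use $\gamma\|\Gb^j\ub\|_\Hb^2\le\|\ub\|^2/(j+1)$. This gives
\[
\EE\exp\bigl(\la\ub,\bmu_\ell-\mb_\ell\ra-CY\|\ub\|^2\bigr)\le1 .
\]
By Lemma~\ref{lem:bias}, $\EE Y\le C\|\bmeta_0\|^2\sum_{s=1}^\ell1/(s(\ell-s+1))\le C\|\bmeta_0\|^2(\log\ell)/\ell$. Take $\cE=\{Y\le\EE Y/\alpha\}$.
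\end{proof}

\begin{lemma}[The Transfer Occurs with High Probability]\label{lem:transfer}
Let $\eps\in(0,1/2)$, $t_0=\lceil2\kappa^{-1}\ell\log(1/\eps)\rceil$, $1\le n\le c\,\ell^{1/3}$ and $t_0\le t\le n\ell$. Let $J\subseteq J_0$ have size $k\ge1$, and put $g=\min_{i\in J}(1-\gamma\lambda_i)$. With probability at least $1-4\eps$,
\[
\|\Ib_J\bmu_t\|^2\ge\frac{\|\bmeta_0\|^2}\ell\Bigl(\frac{k\,g^{2t}}8-\frac{Cn(n+\log\ell)}{\eps^2}\sqrt k\,\rho^t\Bigr).
\]
\end{lemma}

\begin{proof}
The martingale $\Mb_s=\Ib_J\Gb^{t-s}\bmu_s$ satisfies
\begin{equation}\label{eq:square}
\|\Ib_J\bmu_t\|^2=\|\Mb_0\|^2+2\sum_{s=1}^t\la\Mb_{s-1},\Db_s\ra+\sum_{s=1}^t\|\Ib_J\Db_s\|^2 .
\end{equation}
By Lemma~\ref{lem:standard}(3), \eqref{eq:omega}, and the Cauchy--Schwarz and Doob inequalities,
\[
\EE\Bigl|\sum_s\la\Mb_{s-1},\Db_s\ra\Bigr|\le C\Bigl(\bar\omega_t\,\EE\max_s\|\Mb_s\|^2\Bigr)^{1/2}\le C\bigl(\bar\omega_t(\|\Mb_0\|^2+k\bar\omega_t)\bigr)^{1/2}.
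\]
Markov's and Young's inequalities show that, with probability at least $1-\eps$, the first two terms on the right of \eqref{eq:square} sum to at least $-C\eps^{-2}\sqrt k\,\bar\omega_t$.

For the last term, use $\|\Ib_J\xb_s\|^2\ge\lambda_d\|\Ib_J\zb_s\|^2$ and $\|\ub-\ub'\|^2\ge\frac12\|\ub\|^2-\|\ub'\|^2$ to get
\[
\sum_s\|\Ib_J\Db_s\|^2\ge g^{2t}\gamma\lambda_d\Bigl(\frac k2\,\gamma\sum_sr_s^2-Y\Bigr),\qquad
Y=\sum_s\Bigl(\frac\gamma2r_s^2\,\bigl|\|\Ib_J\zb_s\|^2-k\bigr|+\frac4\kappa\phi_{s-1}\Bigr).
\]
Lemma~\ref{lem:second}(1) gives $\sum_s\EE\phi_s\le\|\bmeta_0\|^2/\kappa$. Hence $\EE Y\le C\sqrt k\|\bmeta_0\|^2$, and $Y\le C\sqrt k\|\bmeta_0\|^2/\eps$ with probability at least $1-\eps$. The energy inequality gives $2\gamma\sum_sr_s^2\ge\|\bmeta_0\|^2-\|\bmu_t\|^2$, and $\EE\|\bmu_t\|^2\le e^{-\kappa t/\ell}\|\bmeta_0\|^2\le\eps\|\bmeta_0\|^2$. So $\gamma\sum_sr_s^2\ge\|\bmeta_0\|^2/4$ with probability at least $1-2\eps$. Combine these bounds with Lemma~\ref{lem:bias}(2), $g^{2t}\le\rho^t$ and $1\le\gamma\lambda_d\ell\le2$.
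\end{proof}

\section{Proofs of Main Theorems, Propositions, and Corollaries}
\subsection{Proof of Theorem~\ref{thm:upper}}
Let $u=\lceil C_1\log(\Lambda/\eps)\rceil$, with $C_1$ to be chosen. Put $n=\lceil t_\star/\ell\rceil+1+u$ and $t=n\ell$. By \eqref{eq:scales} and the hypothesis on $\Lambda$, we have $n\le c\ell^{1/3}$, so Lemma~\ref{lem:bias} applies. With $\Delta=\rho^{t-\ell-t_\star}\le e^{-\kappa u}$, the definition of $t_\star$ gives
\begin{equation}\label{eq:Delta}
\|\mb_{t-\ell}\|^2\le2\tau^2\Delta,\qquad(1+S)\sqrt d\,\rho^{t-\ell}\le\Delta .
\end{equation}
For $s\in\{0,\ell,\dots,n\ell\}$, define the hybrid $\bmeta^{(s)}=\bPi_{s,t}\mb_s+\bzeta_t^\pi$.

\subsubsection*{Part 1: The First and Last Hybrids}
Given all features, $\bmeta_t$ and $\bmeta^{(0)}$ are Gaussian with the same mean. Their covariances are $\bSigma_{0,t}$ and $\bSigma_t^\pi=\bSigma_{0,t}+\bPi_{0,t}\bSigma_0^\pi\bPi_{0,t}^\top\succeq\tau^2\Ib$, and $\bSigma_0^\pi$ is independent of $\bPi_{0,t}$. Lemmas~\ref{lem:standard}(1), \ref{lem:noise} and~\ref{lem:bias}(3) give
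\[
\TV(\bmeta_t,\bmeta^{(0)})\le C\tau^{-2}\,\EE\|\bPi_{0,t}\bSigma_0^\pi\bPi_{0,t}^\top\|_F\le Cn^{5/2}\sqrt d\,\rho^t\le Cn^{5/2}\Delta .
\]
Conditioning on the features again, $\TV(\bmeta^{(t)},\bzeta_t^\pi)\le\|\mb_t\|/\tau\le C\Delta^{1/2}$.

\subsubsection*{Part 2: Consecutive Hybrids}
Fix $s\in\{\ell,\dots,n\ell\}$ and put
\[
\Wb=\bPi_{s,t},\qquad\Db=(\bPi_{s-\ell,s}-\Gb^\ell)\mb_{s-\ell},\qquad\Ub=\bSigma_{s,t}+\tau^2\Wb\Wb^\top,\qquad\Bb=\sqrt2\,\Ub^{-1/2}\Wb .
\]
Then $\bmeta^{(s-\ell)}=\bmeta^{(s)}+\Wb\Db$. Condition on $\xb_{s+1},\dots,\xb_t$. This fixes $\Wb$, $\Ub$ and $\Bb$, and leaves the law of $(\Db,\bSigma_s^\pi)$ unchanged. We have $\Ub\succeq\tau^2\Wb\Wb^\top$ by definition and $\Ub\succeq\tau^2\Ib$ by \eqref{eq:floor}. Therefore, with $\Phi=\|\Wb^\top\Wb\|_F$,
\begin{equation}\label{eq:B}
\|\Bb\|^2\le2/\tau^2,\qquad\|\Bb^\top\Bb\|_F\le2\Phi/\tau^2 .
\end{equation}

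Let $\bSigma'=\bSigma_s^\pi-\tau^2\Ib\succeq\zero$, so that $\bSigma_t^\pi=\Ub+\Wb\bSigma'\Wb^\top$. Given all features, $\sqrt2\,\Ub^{-1/2}\bzeta_t^\pi$ is thus centered Gaussian with covariance $2\Ib+\Bb\bSigma'\Bb^\top$. Let $O$ have conditional law $\cN(\zero,\Ib+\Bb\bSigma'\Bb^\top)$ given the features, and let $\Zb\sim\cN(\zero,\Ib)$ be independent of everything else. The invertible map $\bmeta\mapsto\sqrt2\,\Ub^{-1/2}(\bmeta-\Wb\mb_s)$ sends the laws of $\bmeta^{(s-\ell)}$ and $\bmeta^{(s)}$ to those of $O+\Bb\Db+\Zb$ and $O+\Zb$. Their conditional distance is therefore at most
\[
\TV\bigl((O,\Bb\Db+\Zb),(O,\Zb)\bigr).
\]

We apply Lemma~\ref{lem:hide} with $\Xb=\Bb\Db$. Lemma~\ref{lem:block}, used on the block $(s-\ell,s]$ with initial error $\mb_{s-\ell}$, supplies its hypothesis with $\PP(\cE^c)\le\alpha$ and
\[
\Vb=v\,\Bb\Bb^\top,\qquad v=\frac{C\|\mb_{s-\ell}\|^2\log\ell}{\alpha\ell}.
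\]
The pair $(\Xb,\mathbf 1_\cE)$ is a function of the features up to time $s$. The mutual information between these features and $O$ is at most the expected divergence of the conditional law of $O$ from any fixed law. Lemmas~\ref{lem:standard}(2) and~\ref{lem:noise} and \eqref{eq:B} thus give
\[
\cI\le\EE\KL\bigl(\cN(\zero,\Ib+\Bb\bSigma'\Bb^\top)\,\|\,\cN(\zero,\Ib)\bigr)\le\tfrac14\EE\|\Bb\bSigma_s^\pi\Bb^\top\|_F^2\le C\Phi^2 ,
\]
where the expectations are over the features up to time $s$. By \eqref{eq:B} again, $\|\Vb\|_F+\|\Vb\|\cI\le Cv(\Phi+\Phi^2)/\tau^2$. Now average over $\xb_{s+1},\dots,\xb_t$, using Jensen's inequality and Lemma~\ref{lem:bias}(3). With $\beta$ as in \eqref{eq:beta},
\begin{equation}\label{eq:hybrid}
\TV(\bmeta^{(s-\ell)},\bmeta^{(s)})\le C\alpha^{1/2}+C\bigl(\alpha^{-1}n^5\beta(s)\log\ell\bigr)^{1/4}.
\end{equation}

\subsubsection*{Part 3: Summing over Blocks}
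By \eqref{eq:scales}, \eqref{eq:Delta} and $d\le2\ell$,
\[
\beta(\ell)\le4S\sqrt d\,\rho^{t-\ell}\le4\Delta,\qquad\beta(t)\le\frac{2d\,\|\mb_{t-\ell}\|^2}{\ell\tau^2}\le8\Delta .
\]
Convexity gives $\beta(s)\le8\Delta$ for all $s\in[\ell,t]$. Take $\alpha=\Delta^{1/3}$ in \eqref{eq:hybrid}, sum over the $n$ blocks, and add Part~1:
\[
\TV(P_t(\wb_0),\pi)\le Cn^3\Delta^{1/6}\log\ell\le C\Lambda(\Lambda+u)^3e^{-\kappa u/6}.
\]
This is at most $\eps$ if $C_1$ is large enough. The argument applies at the same time $t$ to the run from $\wb^*$, for which \eqref{eq:Delta} also holds. Since $t\le t_\star+C\ell\log(\Lambda/\eps)$, the theorem follows.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Since $\Gamma\ge2$, any constant multiple of a fixed power of $\Lambda$, $1/\eps$, $1/\delta$ or $e^{\delta\Lambda}$ is at most $\Gamma^C$. After rescaling $\eps$, it suffices to prove the conclusions with $1-C\eps$ in place of $1-\eps$. We use three large constants $C_0,C_1,C_2$, on which the generic constant $C$ does not depend.

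Assume $d_\delta\ge\Gamma^{C_0}$. Then $2\ell\ge d\ge\Gamma^{C_0}$, so Lemmas~\ref{lem:bias} and~\ref{lem:transfer} apply with $n=C\Lambda$ up to time $t_\star$, and $\delta\ge C/\ell$. All distances in the theorem are non-increasing in time, so it suffices to treat
\[
t=\lfloor t_\star-C_2\ell\log(\Gamma d/d_\delta)\rfloor,\qquad\text{for which}\qquad\Xi:=\rho^{t-t_\star}\ge(\Gamma d/d_\delta)^{\kappa C_2}.
\]
We may assume $t\ge t_0$, with $t_0$ as in Lemma~\ref{lem:transfer}. Otherwise a larger constant in the theorem makes its range of times empty.

\subsubsection*{Part 1: The Linear Test}
If $\mb_t\ne\zero$, consider $\la\bmeta,\mb_t\ra/\|\mb_t\|$ as a function of the error $\bmeta=\wb-\wb^*$. Under $\pi$ and under $P_t(\wb^*)$, it has mean zero and variance at most $C\tau^2$. Under $P_t(\wb_0)$, it has mean $\|\mb_t\|$ and variance at most $C\tau^2+\bar\omega_t\le C\tau^2(1+\Lambda^2S\rho^t)$. By Chebyshev's inequality, all three conclusions hold if
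\begin{equation}\label{eq:linear}
\eps\|\mb_t\|^2\ge\tau^2(1+\Lambda^2S\rho^t).
\end{equation}
If $t_\star=\tdrift$, then $\|\mb_t\|^2\ge\rho\,\Xi\gamma\sigma^2\ge\Xi\tau^2$ and $S\rho^t\le\Xi/\sqrt d$. So \eqref{eq:linear} holds for large $C_0$ and $C_2$. From now on we assume that \eqref{eq:linear} fails. Then $t_\star=\tcov$, which means $(1+S)\sqrt d\,\rho^t=\Xi$.

\subsubsection*{Part 2: Choice of a Quadratic Form}
We construct a diagonal $\zero\preceq\Qb\preceq\Ib$ with $\tr(\Qb)\ge\delta d_\delta/4\ge1$ such that
\begin{equation}\label{eq:Q}
\tr(\cL^t\Qb)\ge\Gamma^{-C}\rho^t\tr(\Qb),\qquad
\PP\bigl(\bmu_t^\top\Qb\bmu_t\ge\Gamma^{-C}S\tau^2\rho^t\tr(\Qb)\bigr)\ge1-5\eps .
\end{equation}

\emph{Case 1: $\rho\le1-(2-\delta)\gamma\lambda_d$.} Take $\Qb=\Ib_J$ with $J=\{i:\lambda_i\le(1+\delta)\lambda_d\}\subseteq J_0$. For $i\in J$ we have $(1-\gamma\lambda_i)^2\ge\rho-3\delta\gamma\lambda_d\ge\rho e^{-C\delta/\ell}$, and hence $(1-\gamma\lambda_i)^{2t}\ge\Gamma^{-C}\rho^t$. The first claim follows from $\cL^t\Qb\succeq\Gb^t\Qb\Gb^t$. The second follows from Lemma~\ref{lem:transfer}, whose error term is negligible because $|J|\ge\Gamma^{C_0}$.

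\emph{Case 2: $\rho>1-(2-\delta)\gamma\lambda_d$.} Take the eigenvector $\Qb$ of Lemma~\ref{lem:second}(3). The first claim is immediate. Apply Lemma~\ref{lem:transfer} at time $t_0$ with $J=J_0$. Here $g^{2t_0}\ge\eps^C$ and $|J_0|\ge\max\{\Gamma^{C_0},c\delta\ell\}$. So with probability at least $1-4\eps$,
\[
\bmu_{t_0}^\top\Qb\bmu_{t_0}\ge(\delta/4)\|\bmu_{t_0}\|^2\ge\Gamma^{-C}\|\bmeta_0\|^2 .
\]
The process $N_s=\rho^{-s}\bmu_s^\top\Qb\bmu_s$ is a martingale. By \eqref{eq:vardiag} applied from time $t_0$, and by Lemma~\ref{lem:bias}(1),
\[
\EE(N_t-N_{t_0})^2\le C\sum_{t_0\le s<t}\rho^{-2s}\EE\phi_s^2\le C\Lambda^3\|\bmeta_0\|^4/\ell .
\]
Since $2\ell\ge\Gamma^{C_0}$, Chebyshev's inequality gives $N_t\ge\Gamma^{-C}\|\bmeta_0\|^2$ with probability at least $1-5\eps$. Finally $\|\bmeta_0\|^2\ge S\tau^2\ell\ge S\tau^2\tr(\Qb)/2$, which proves \eqref{eq:Q}.

\subsubsection*{Part 3: The Quadratic Test}
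Let $T(\bmeta)=\bmeta^\top\Qb\bmeta-\tr(\Qb\,\EE\bSigma_0^\pi)$, and define the scales $U=\tau^2\sqrt{\tr(\Qb)}$ and $A=\tau^2\rho^t\tr(\Qb)$. For $\kappa C_2\ge1/2$,
\begin{equation}\label{eq:snr}
(1+S)A/U\ge\Gamma^{-C}\,\Xi\sqrt{d_\delta/d}\ge\Gamma^{\kappa C_2-C}.
\end{equation}
Since $\|\Qb\|_F^2\le\tr(\Qb)$, Lemma~\ref{lem:noise} shows that $|T|\le U/\eps$ with probability at least $1-C\eps$ under $\pi$. For the run from $\wb_0$,
\[
T(\bmeta_t)=\bmu_t^\top\Qb\bmu_t+2\bmu_t^\top\Qb\bzeta_t+\bigl(\bzeta_t^\top\Qb\bzeta_t-\EE[\bzeta_t^\top\Qb\bzeta_t]\bigr)-\la\cL^t\Qb,\EE\bSigma_0^\pi\ra .
\]
We bound the four terms in turn.
\begin{itemize}
\item The first is at least $\Gamma^{-C}SA$ with probability at least $1-5\eps$, by \eqref{eq:Q}. Its mean is at most $\|\mb_t\|^2+\bar\omega_t\tr(\Qb)\le\Gamma^C(U+SA)$, because \eqref{eq:linear} fails.
\item Given the features, $\bmu_t^\top\Qb\bzeta_t$ is centered Gaussian with variance at most $(\bmu_t^\top\Qb\bmu_t)\|\Qb^{1/2}\bSigma_{0,t}\Qb^{1/2}\|_F$. By Young's inequality and Lemma~\ref{lem:noise}, the second term is at most $\frac12\bmu_t^\top\Qb\bmu_t+Y$ in absolute value, where $Y\ge0$ and $\EE Y\le CU$.
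\item The third has $L^2$ norm at most $CU$, by Lemma~\ref{lem:noise}.
\item The deterministic quantity $\la\cL^t\Qb,\EE\bSigma_0^\pi\ra$ lies in $[\Gamma^{-C}A,\Gamma^CA]$. This follows from $\tau^2\Ib\preceq\EE\bSigma_0^\pi\preceq C\tau^2\Ib$, from \eqref{eq:Q}, and from $\tr(\cL^t\Qb)=\la\Qb,\Kb_t\ra\le C\Lambda\rho^t\tr(\Qb)$.
\end{itemize}
Hence, with probability at least $1-C\eps$,
\[
\Gamma^{-C}SA-\Gamma^C(A+U)\le T(\bmeta_t)\le\Gamma^C(SA+U)-\Gamma^{-C}A .
\]
For the run from $\wb^*$ the first two terms vanish, so $T\le U/\eps-\Gamma^{-C}A$ with probability at least $1-C\eps$.

Choose $C_1$ large, then $C_2$ large, and use \eqref{eq:snr}. If $S>\Gamma^{C_1}$, then $T>U/\eps$ for the run from $\wb_0$, which separates it from both $\pi$ and $P_t(\wb^*)$. If $S\le\Gamma^{C_1}$, then $T<-U/\eps$ for the run from $\wb^*$, which separates that run from $\pi$. If moreover $S<\Gamma^{-C_1}$, then $T<-U/\eps$ for the run from $\wb_0$ as well. Each statement holds with probability at least $1-C\eps$, and together they prove all three conclusions.\qed

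\subsection{Proof of Corollary~\ref{cor:cutoff} and Proposition~\ref{prop:examples}}
\begin{proof}[Proof of Corollary~\ref{cor:cutoff}]
Apply the theorems with a fixed accuracy smaller than $\min\{\eps,1-\eps\}$. We have $\ell\ge d/2$ and $t_\star\ge c\ell\log d$. So Theorem~\ref{thm:upper} applies for large $d$, with error $O(\ell\log\log d)=o(t_\star)$. For fixed small $\delta$ we have $\log\Gamma=O(\delta\log d)$, so Theorem~\ref{thm:lower} applies for large $d$, with error $O(\delta)t_\star$. Let $d\to\infty$ and then $\delta\to0$. The claim for $\tmix(\eps;\wb_0)$ follows in the same way from Theorem~\ref{thm:lower}(2). For the last claim take $\delta=1/\Lambda$, so that $\Gamma=O(\log d)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
In both settings $\Lambda=O(\log d)$ and $\liminf d_\delta/d>0$ for fixed $\delta$, so Corollary~\ref{cor:cutoff} applies.

(1) Here $d=o(\ell)$. For each fixed $\delta$, Lemma~\ref{lem:second}(3) therefore forces $\rho\le1-(2-\delta)\gamma\lambda_d$ for large $d$. Thus $\log(1/\rho)\sim2\gamma d^{-a}$. Also $S=d^{b-a}$ and $\tdrift=O(\log d)$, which gives the formula. When $b>a$, the merging time is bounded above by Theorem~\ref{thm:upper} and the triangle inequality, and below by Theorem~\ref{thm:lower}(3).

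(2) Equation \eqref{eq:rho} gives $\rho=1-2\gamma+d\gamma^2+O(\gamma^2)$, so $\log(1/\rho)\sim\vartheta(2-\vartheta)/d$. Since $\|\bmeta_0\|^2/(\gamma\sigma^2)=d^{1+b}/\vartheta$, we have $\tdrift\sim(1+b)d\log d/(2\vartheta)$. This gives the formula. The inequality $1+2b>(1+b)(2-\vartheta)$ is equivalent to $\vartheta(1+b)>1$. The leading constant is always at least $(1+2b)/(2\vartheta(2-\vartheta))\ge(1+2b)/2$, and it equals this value at $\vartheta=1$.
\end{proof}

\section{Auxiliary Lemmas}
\begin{lemma}[Sub-Gaussian Estimates]\label{lem:subg}
Under Assumption~\ref{ass:data}, the following hold for all deterministic $\Bb$, symmetric $\Qb$, and vectors $\ub,\bmu$.
\begin{enumerate}
\item $(\EE\|\Bb\xb\|^8)^{1/4}\le C\tr(\Bb\Hb\Bb^\top)$.
\item $\Var(\xb^\top\Qb\xb)\le C\|\Hb^{1/2}\Qb\Hb^{1/2}\|_F^2$.
\item With $r=\la\xb,\bmu\ra$, we have $\EE\exp\bigl(\la\ub,r\xb-\Hb\bmu\ra-C(r^2+\|\bmu\|_\Hb^2)\|\ub\|_\Hb^2\bigr)\le1$.
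\end{enumerate}
\end{lemma}

\begin{proof}
Every linear form $\la\ub,\xb\ra$ is sub-Gaussian with variance proxy $\sigma_z^2\|\ub\|_\Hb^2$. This gives (1), by Minkowski's inequality over the rows of $\Bb$. Part (2) follows by expanding the variance in the independent coordinates.

For (3), we may assume $a=\|\ub\|_\Hb\|\bmu\|_\Hb>0$. Put $g=r/\|\bmu\|_\Hb$ and $g'=\la\ub,\xb\ra/\|\ub\|_\Hb$. The exponent equals $a(gg'-\EE[gg'])-Ca^2(g^2+1)$. The product $gg'$ is sub-exponential, so $\EE e^{a(gg'-\EE[gg'])}\le e^{Ca^2}$ for $a\le c$ \citep[Section~2.7]{vershynin2018}. For $a>c$, use $agg'\le\sigma_z^2a^2g^2+g'^2/(4\sigma_z^2)$, together with $\EE e^{g'^2/(4\sigma_z^2)}\le\sqrt2$ and $|\EE[gg']|\le1$. For large $C$ the expectation is then at most $\sqrt2\,e^{a-Ca^2}\le1$.
\end{proof}

\begin{lemma}[Standard Gaussian and Martingale Inequalities]\label{lem:standard}
\leavevmode
\begin{enumerate}
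\item If $\bSigma\succeq\tau^2\Ib$ and $\zero\preceq\bSigma'\preceq\bSigma$, then
\[
\TV(\cN(\mb,\bSigma),\cN(\zero,\bSigma))\le\frac{\|\mb\|}\tau,\qquad
\TV(\cN(\zero,\bSigma'),\cN(\zero,\bSigma))\le\frac{2\|\bSigma-\bSigma'\|_F}{\tau^2}.
\]
\item If $\Qb\succeq\zero$, then $\KL(\cN(\zero,\Ib+\Qb)\,\|\,\cN(\zero,\Ib))\le\|\Qb\|_F^2/4$.
\item \textup{\citep{burkholder1970}} Square-integrable real martingale differences $X_s$ satisfy $\EE|\sum_sX_s|\le C\,\EE\bigl[(\sum_s\EE[X_s^2\mid\cF_{s-1}])^{1/2}\bigr]$ with a universal constant $C$.
\end{enumerate}
\end{lemma}

Parts (1) and (2) follow from the formula for the Kullback--Leibler divergence between Gaussian laws and Pinsker's inequality. The second bound in (1) is trivial when its right side exceeds one.

\end{document}
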